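\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\logit}{\operatorname{logit}}
\numberwithin{equation}{section}

\begin{document}
\title{Exact efficiency bounds for differentially private estimation
in a class of directed network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment estimators computed from a bi-degree sequence with Laplace noise are known to be
consistent and asymptotically normal when the privacy parameter $\epsilon$ is not too small.
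We weaken the conditions for these results and determine the best limit distribution that an
edge differentially private estimator can have. When privacy is the dominant source of error,
this distribution is logistic. We construct a release with pure edge differential privacy whose
moment estimator attains it, and we prove a matching local minimax bound over all private
estimators and all even convex losses. The exact minimax constant for squared error is
$\pi^2/3$, whereas the Laplace release gives $8$. These results allow general links,
heterogeneous nodes and sparse networks. When sampling error dominates and the parameters are
bounded, a private one-step estimator attains the Fisher information bound. The Probit model
serves as an example.
\end{abstract}

\section{Introduction}

The ties recorded in a network are often confidential, and even the degrees of the nodes can
disclose them. Differential privacy \citep{DMNS} limits such disclosure by randomizing what is
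published. For a statistician, the question is how much accuracy this randomization must cost.

\citet{KS} showed that the $\beta$-model can be fitted to degrees perturbed by discrete Laplace
noise. \citet{Yan} treated the $p_0$ model for directed networks, and \citet{WYJL} treated two-mode
networks under a weaker privacy notion. \citet{PHL} considered directed networks with edge means
$\mu(\alpha_i+\beta_j)$ for a general link $\mu$, and proved uniform consistency and asymptotic
normality of a moment estimator. Randomization of individual edges was studied by \citet{Chang}
and \citet{SYJ}. The closest optimality result we know is due to \citet{MN}. For undirected and
hypergraph $\beta$-models with bounded parameters, they bound the minimax squared error under
central $(\epsilon,\delta)$-privacy from above and below, up to constants and logarithmic factors.
These papers do not determine the optimal constant or the optimal limit distribution.

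In this paper we first improve the two theorems of \citet{PHL} for the Laplace release. In the
consistency theorem, the factor $M^2/m^3$ in the rate and the factor $M^4\eta_1/m^6$ in the
condition are both replaced by $1/m$; here $m\le\mu'\le M$ and $|\mu''|\le\eta_1$. Our main
results concern stronger privacy, which for dense networks means
$(\log n)^2/n\ll\epsilon\ll(n\log n)^{-1/2}$. We show that Laplace noise of scale $2/\epsilon$ can
then be replaced by noise that is asymptotically logistic of scale $1/\epsilon$, with the same
worst-case privacy guarantee. This divides the asymptotic variance by $24/\pi^2\approx2.43$.
We also show that no private estimator, whatever it computes from the graph, does better in the
local minimax sense. Finally, for $\epsilon\gg n^{-1/2}$ we lower the asymptotic variance of
\citet{PHL} to the inverse Fisher information.

Section \ref{sec:main} describes the model and the two releases, and states the theorems.
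Section \ref{sec:app} specializes them to the Probit model. Section \ref{sec:disc} discusses
limitations. The Appendix contains the proofs.

\section{Main results}\label{sec:main}

Let $n\ge4$ and $E=\{(i,j):1\le i\ne j\le n\}$. We identify a directed graph with its adjacency
matrix $A=(a_{ij})\in\{0,1\}^E$. The edges are independent, with
\[
\P(a_{ij}=1)=\mu(\alpha_i+\beta_j)
\]
for a known link $\mu$. Put $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n)^\top$.
Let $D:\R^E\to\R^{2n}$ map a matrix to its row sums followed by its column sums. Then $g=DA$ is
the bi-degree sequence and $(D^\top\theta)_{ij}=\alpha_i+\beta_j$. The kernel of $D^\top$ is
spanned by $\omega=(1,\dots,1,-1,\dots,-1)^\top$, and we identify the model by
$\omega^\top\theta=0$. Under the convention $\beta_n=0$ of \citet{PHL}, the parameters are our
$\alpha_i+\beta_n$ and $\beta_j-\beta_n$.

Let $J$ be a known compact interval of length at least one, and let $J^+=J+[-1,1]$. Put
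\[
\Theta=\{\theta:\ \omega^\top\theta=0,\ \alpha_i+\beta_j\in J\text{ for all }i\ne j\},
\]
and define $\Theta^+$ in the same way from $J^+$. We assume that $\mu$ is twice continuously
differentiable, with
\begin{equation}\label{eq:link}
0\le\mu\le\rho\le1,\qquad 0<m\le\mu'\le M,\qquad|\mu''|\le\eta_1\qquad\text{on }J^+.
\end{equation}
The link, the interval, these bounds and the privacy parameter may all depend on $n$.
Functions are applied to arrays entrywise.

We regard the edge $e=(i,j)$ as joining the indices $i$ and $n+j$ in $\{1,\dots,2n\}$. We write
$k\sim l$ if $k$ and $l$ are joined, and then $kl$ denotes the edge between them. With
$p=\mu(D^\top\theta)$ and $v=\mu'(D^\top\theta)$, define
\[
V_k=\sum_{e\ni k}v_e,\qquad U_k=\sum_{e\ni k}p_e(1-p_e).
\]
For $c\in\R^E$, let $\V_c=D\operatorname{diag}(c)D^\top$, with Moore--Penrose inverse $\V_c^+$.
Throughout, $\Lambda$ is a standard logistic variable, so that $\P(\Lambda\le x)=1/(1+e^{-x})$
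and $\E\Lambda^2=\pi^2/3$.

\subsection{Differential privacy}

\begin{definition}
A mechanism with output distributions $\mathcal Q_A$ is $\epsilon$-edge differentially private
($\epsilon$-EDP) if $\mathcal Q_A(S)\le e^\epsilon\mathcal Q_{A'}(S)$ for every measurable $S$ and
all graphs $A,A'$ that differ in one edge.
\end{definition}

Post-processing preserves this property. If mechanisms are run in sequence, each depending on the
earlier outputs, their privacy parameters add. The \emph{Laplace release} with budget $\epsilon$
is $\tilde g=g+\zeta$, where the $\zeta_k$ are independent and
$\P(\zeta_k=x)\propto e^{-\epsilon|x|/2}$ for $x\in\mathbb Z$. It is $\epsilon$-EDP because one
edge changes two degrees by one each \citep{KS}.

\subsection{Differential privacy in directed random graph models}

Given any released vector $\tilde g\in\R^{2n}$, let $\hat\theta$ be the solution in $\Theta^+$ of
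the balanced moment equations
\begin{equation}\label{eq:moment}
D\mu(D^\top\hat\theta)=\tilde g-\frac{\omega^\top\tilde g}{2n}\,\omega .
\end{equation}
There is at most one solution, by Lemma \ref{lem:nonlin}. If there is none, let $\hat\theta$ be a
prespecified element of $\Theta$.

We now introduce a second release, beginning with its motivation. Suppose that we published
$g+z/\epsilon$ with independent logistic $z_k$. The derivative of the log-density in $a_{ij}$
would be $\epsilon\{\tanh(z_i/2)+\tanh(z_{n+j}/2)\}$, which can be close to $2\epsilon$.
However, $\tanh(x/2)=\E\sgn(x+\Lambda)$. The expression in braces is therefore the additive part
of $\sgn(z_i+z_{n+j})$, a function bounded by one. We supply the missing interaction by coupling
the noise to the residuals of the fitted model. For a typical graph, this coupling has little
effect on any fixed number of noise coordinates.

Fix an integer $K\ge1$ and put $\epsilon_0=\epsilon/(1+6/K)$. For $a,b\in\{0,\dots,K\}$, let
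\[
t_a=2a/K-1,\qquad T_{ab}=(1+1/K)\sgn(a+b-K)-t_a-t_b .
\]
The matrix $T$ is symmetric and $|T_{ab}|\le2$. Its rows sum to zero, because
$\sum_b\sgn(a+b-K)=Kt_a$. Let $\mathcal S$ be the set of arrays $q=(q_1,\dots,q_{2n})$ of
probability vectors on $\{0,\dots,K\}$. Define $\tau(q)\in\R^E$ by
$\tau_{ij}(q)=q_i^\top Tq_{n+j}$. Let $\mathrm{KL}(q_k)\in[0,K\log2]$ be the Kullback--Leibler
divergence of $q_k$ from the Binomial$(K,1/2)$ law. The \emph{logistic release of order $K$} has
three steps.

\medskip\noindent\textbf{Step 1: pilot.}
Draw a Laplace release $\tilde g^0$ with budget $\epsilon_0/K$, and let $\tilde\theta$ be its
moment estimator. Put $\tilde p=\mu(D^\top\tilde\theta)$, $\tilde v=\mu'(D^\top\tilde\theta)$ and
\[
\Pi=\operatorname{diag}(\tilde v)D^\top\V_{\tilde v}^+D,\qquad R(A)=(\Id-\Pi)(A-\tilde p).
\]
The pilot is held fixed in the remaining definitions.

\medskip\noindent\textbf{Step 2: noise distribution.}
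Let $\mathcal U=\{q\in\mathcal S:\|\Pi^\top\tau(q)\|_\infty\le1/K\}$, where the norm is the largest
absolute entry. For $z\in\R^{2n}$, define
\begin{gather*}
\Psi(q;A,z)=\sum_{k=1}^{2n}\Big\{z_k\,t^\top q_k-\frac2K\mathrm{KL}(q_k)\Big\}
-\epsilon_0\langle\tau(q),R(A)\rangle,\\
H(A,z)=\max_{q\in\mathcal U}\Psi(q;A,z),\qquad F(A)=\log\int e^{-H(A,z)}\,dz .
\end{gather*}
Let $\nu_A$ be the distribution with density $e^{-H(A,z)-F(A)}$.

\medskip\noindent\textbf{Step 3: output.}
With $\|A-A'\|_1$ the Hamming distance between graphs, put
\begin{gather*}
\bar F(A)=\max_{A'\in\{0,1\}^E}\Big\{F(A')-\frac{2\epsilon_0}K\|A-A'\|_1\Big\},\qquad
\mathcal B=\{A\in\{0,1\}^E:\bar F(A)>F(A)\},\\
\mathrm{acc}(A)=\Big[1+\exp\Big\{-\frac{\epsilon_0}K\big(\mathrm{dist}(A,\mathcal B)-1\big)\Big\}\Big]^{-1},
\end{gather*}
with $\mathrm{acc}=1$ if $\mathcal B$ is empty. With probability
$\mathrm{acc}(A)e^{F(A)-\bar F(A)}$, declare success, draw $z\sim\nu_A$ and publish
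$\tilde g=g+z/\epsilon_0$. Otherwise declare failure and publish $\tilde g=\tilde g^0$.

\begin{lemma}\label{lem:private}
For every $n\ge4$, $K\ge1$ and $\epsilon>0$, the logistic release is well defined and
$\epsilon$-EDP.
\end{lemma}

The guarantee holds for all graphs, whether or not they fit the model. Step 2 is an exponential
mechanism \citep{MT}, and the distance test in Step 3 adapts propose-test-release \citep{DL}.
The usual analysis of the exponential mechanism loses a factor of two through the normalizing
constant, as does the extension theorem of \citet{BCSZ}. That loss would cancel our gain, and
Step 3 is there to avoid it. The identity $\tanh(x/2)=\E\sgn(x+\Lambda)$ is also the equilibrium
equation of a one-dimensional self-gravitating system \citep{Ryb}.

\subsection{Asymptotic properties}

We begin with the Laplace release. Define
\[
r_n=\frac{\sqrt{n\rho\log n}+\epsilon^{-1}\log n}{nm},\qquad
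\Delta_n=\frac Mm\Big(\sqrt\rho+\frac1{\epsilon\sqrt n}+n\eta_1r_n^2\Big).
\]
The letter $C$ denotes an absolute constant whose value may change.

\begin{theorem}\label{thm:laplace}
Let $\theta\in\Theta$ and $r_n\to0$, and use the Laplace release. With probability tending to one,
\eqref{eq:moment} has a solution and $\|\hat\theta-\theta\|_\infty\le Cr_n$. For each $k$,
\[
V_k(\hat\theta_k-\theta_k)=\tilde g_k-\E g_k+O_p(\Delta_n).
\]
For any fixed number of distinct indices $k$ with $1+\epsilon^{-1}+\Delta_n=o(U_k^{1/2})$, the
variables $V_k(\hat\theta_k-\theta_k)/U_k^{1/2}$ converge jointly to independent standard normal
variables.
\end{theorem}

\begin{remark}
\citet{PHL} discard the equation for the last in-degree instead of balancing the equations.
Their system forces
\[
\sum_{i\ne n}\mu(\hat\alpha_i+\hat\beta_n)=g_{2n}+\sum_{k\le n}\zeta_k-\sum_{n<k<2n}\zeta_k .
\]
The accumulated noise has order $\sqrt n/\epsilon$ for small $\epsilon$. It causes the additional
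variance term in their Theorem 2, which is absent from Theorem \ref{thm:laplace}. If
$\epsilon\sqrt n\to0$, the central limit theorem puts the right side outside $[0,n]$ with
probability tending to one, and their estimator does not exist.
\end{remark}

We turn to the range in which privacy dominates. Put
\[
\chi=\max\Big\{\frac\rho m,\frac M\rho,\frac{\eta_1}\rho\Big\},\qquad
\delta_n=\epsilon\sqrt{n\rho\log n}+\frac{(\log n)^2}{n\rho\epsilon}.
\]
For a sufficiently large absolute constant $c_0$, we assume that
\begin{equation}\label{eq:C}
\chi^{c_0}\delta_n\to0 .
\end{equation}
If $\chi$ is bounded, the expected degrees have order $n\rho$, and \eqref{eq:C} says that
$(\log n)^2/(n\rho)\ll\epsilon\ll(n\rho\log n)^{-1/2}$.

\begin{theorem}\label{thm:logistic}
Assume \eqref{eq:C}. There is a sequence $K_n\to\infty$, not depending on $\theta$, such that the
moment estimator based on the logistic release of order $K_n$ has the following properties,
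uniformly in $\theta\in\Theta$ and in the indices.

(i) With probability tending to one, \eqref{eq:moment} has a solution and
$\|\hat\theta-\theta\|_\infty\le Cr_n$.

(ii) For any fixed number of distinct indices $k$, the variables
$\epsilon V_k(\hat\theta_k-\theta_k)$ converge jointly in distribution to independent copies of
$\Lambda$, and all their moments converge.

For the Laplace release, (ii) holds with $\Lambda$ replaced by a variable with density
$e^{-|x|/2}/4$, whose variance is $8$.
\end{theorem}

The next theorem shows that the logistic limit is optimal.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:C}. Let $\theta^0\in\Theta$ and
$\mathcal N=\{\theta:\omega^\top\theta=0,\ \|\theta-\theta^0\|_\infty\le2\delta_n^{1/2}\}$.
For every even convex $\ell:\R\to[0,\infty)$ and every sequence of $\epsilon$-EDP estimators
$\bar\theta$,
\[
\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal N}\
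\sum_{k=1}^{2n}\frac{V_k}{\sum_lV_l}\,
\E_\theta\,\ell\big(\epsilon V_k(\bar\theta_k-\theta_k)\big)\ \ge\ \E\,\ell(\Lambda).
\]
\end{theorem}

If $\mathcal N\subset\Theta$, the estimator of Theorem \ref{thm:logistic} attains this bound for all
such $\ell$ of polynomial growth at once. We also obtain the exact minimax risk for ordinary squared
error.

\begin{corollary}\label{cor:mse}
Assume \eqref{eq:C} and put $m_0=\min_J\mu'$. Then
\[
\inf_{\bar\theta\ \epsilon\text{-EDP}}\ \sup_{\theta\in\Theta}\
\frac1{2n}\E_\theta\|\bar\theta-\theta\|_2^2=\frac{\pi^2/3+o(1)}{(nm_0\epsilon)^2}.
\]
The maximum risk of the moment estimator based on the Laplace release is
$\{8+o(1)\}/(nm_0\epsilon)^2$.
\end{corollary}

Last, we return to the range of $\epsilon$ in the normality theorem of \citet{PHL}. We apply
Le Cam's one-step correction; see \citet{Smith} for efficient private estimation in fixed dimension.

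\begin{theorem}\label{thm:fisher}
Suppose that $\mu$ and $J$ do not depend on $n$, that $0<\mu<1$ on $J^+$, and that
$\epsilon\sqrt n\to\infty$. Put $I_k=\sum_{e\ni k}v_e^2/\{p_e(1-p_e)\}$. There is an
$\epsilon$-EDP estimator $\check\theta$ such that, for $\theta\in\Theta$ and any fixed number of
distinct indices, the variables $I_k^{1/2}(\check\theta_k-\theta_k)$ converge jointly to independent
standard normal variables.
\end{theorem}

\begin{remark}
The variance $1/I_k$ is the Cram\'er--Rao bound for $\theta_k$ when there is no privacy constraint
and all other node parameters are known. By the Cauchy--Schwarz inequality,
$1/I_k\le U_k/V_k^2$. Equality holds only if $v_e/\{p_e(1-p_e)\}$ is constant over $e\ni k$, as it
is in the $p_0$ model.
\end{remark}

\section{Application}\label{sec:app}

Let $\mu=\Phi$ be the standard normal distribution function, and let $J=[-Q_n,Q_n]$ with
$Q_n\ge1/2$. We may take $M=\eta_1=\rho=1$ and $m=(2\pi)^{-1/2}e^{-(Q_n+1)^2/2}$. Since
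$\Phi(-Q_n)\ge m$, we have $U_k\ge(n-1)m/2$. For fixed $\epsilon$, we have
$\Delta_n=O(m^{-3}\log n)$. Theorem \ref{thm:laplace} and Corollary \ref{cor:mse} give the following.

\begin{corollary}
(i) Fix $\epsilon,c>0$ and use the Laplace release. If $Q_n^2\le(1-c)\log n$, then
\[
\|\hat\theta-\theta\|_\infty=O_p\Big(e^{(Q_n+1)^2/2}\sqrt{\log n/n}\Big)=o_p(1).
\]
If $Q_n^2\le(2/7-c)\log n$, the normal limit of Theorem \ref{thm:laplace} holds.

(ii) If $Q_n=Q$ is fixed and $(\log n)^2/n\ll\epsilon\ll(n\log n)^{-1/2}$, the minimax mean squared
error per parameter is $\{1+o(1)\}\,2\pi^3e^{Q^2}/(3n^2\epsilon^2)$.
\end{corollary}

In part (i), the constants $1$ and $2/7$ replace the constants $1/6$ and $1/9$ given by
Corollaries 1 and 2 of \citet{PHL}. In the range of part (ii), the asymptotic $95\%$ confidence
interval for $\theta_k$ has half-width $\log39\approx3.66$ in units of $1/(\epsilon V_k)$. The
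Laplace release gives $2\log20\approx5.99$.

Sparse networks are also covered. If $J=[-Q_n-1,-Q_n]$ and $\Phi(-Q_n)=n^{-a}$ with $0<a<1$, we may
take $\rho=n^{-a+o(1)}$ and $\chi=n^{o(1)}$. Then \eqref{eq:C} holds for $\epsilon=n^{-b}$ whenever
$(1-a)/2<b<1-a$. In the $p_0$ model, $\chi$ is bounded for any interval $J\subset(-\infty,0]$ of
bounded length.

\section{Discussion}\label{sec:disc}

For dense networks with bounded parameters, the optimal limit is normal when $\epsilon$ is well
above $n^{-1/2}$ and logistic in the range \eqref{eq:C} below it. We have not determined the exact
constant in the window around $n^{-1/2}$, or when $n\epsilon=O(\log^2n)$. The logistic release
requires a curator who holds the whole graph, and we do not give a polynomial-time implementation.
The sequence $K_n$ comes from a diagonal argument. For fixed $K$ the proof gives the limit
$(1+6/K)\Lambda$, whose variance is below $8$ once $K\ge11$. The results are asymptotic, and we have
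not studied their finite-sample accuracy. Weighted and dependent edges are not treated.

\section*{Appendix}
\renewcommand\thesection{\Alph{section}}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|_{\op}$ is the
spectral norm, and $\circ$ is the entrywise product. Elements of $\R^E$ are matrices with zero
diagonal. Put $N=A-p$. We use four known results.

\begin{itemize}
\item[(P1)] If $H(x,z)$ is jointly convex, then $x\mapsto\log\int e^{-H(x,z)}dz$ is concave
\citep{Pre}.
\item[(P2)] If $\nu$ has a log-concave probability density and $\phi$ is Lipschitz, then
$\operatorname{Var}_\nu\phi\le C\,\E_\nu\|z\|_2^2\;\E_\nu\|\nabla\phi\|_2^2$ \citep{KLS,Bob}.
\item[(P3)] If $\nu$ is log-concave and $\mathcal K$ is a symmetric convex set with
$\nu(\mathcal K)\ge3/4$, then $1-\nu(x\mathcal K)\le3^{-(x+1)/2}$ for $x\ge1$ \citep{Bor}.
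\item[(P4)] $\P(\|N\|_{\op}\ge x)\le2n\exp\{-x^2/(2n\rho+2x/3)\}$, by the matrix Bernstein
inequality \citep[Theorem 1.6]{Tropp}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:laplace}}

We need two deterministic lemmas. The first compares extreme coordinates, in the spirit of the
maximum-norm arguments of \citet{CDS}.

\begin{lemma}\label{lem:lin}
Let $m\le c_e\le M$ for all $e$. Then $\V_c$ has kernel $\R\omega$, and
$\|\V_c^+\xi\|_\infty\le C\|\xi\|_\infty/(nm)$ for all $\xi$. For each $k$ there is a vector
$y^{(k)}$ with $\|y^{(k)}\|_\infty\le CM/(nm)$ such that
\[
(\V_c)_{kk}(\V_c^+\xi)_k=\xi_k+\langle y^{(k)},\xi\rangle\qquad\text{for all }\xi .
\]
\end{lemma}

\begin{proof}
Let $\omega^\top h=0$. Put $x_k=\omega_kh_k$ and $f=\|\V_ch\|_\infty/m$. Let $x$ be largest at $a$
and smallest at $b$, and put $d=x_a-x_b$. As $\sum_kx_k=0$, we have $\|h\|_\infty\le d$. From
$(\V_ch)_k=\omega_k\sum_{l\sim k}c_{kl}(x_k-x_l)$ we get
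\[
\sum_{l\sim a}(x_a-x_l)\le f,\qquad\sum_{k\sim b}(x_k-x_b)\le f,\qquad
\sum_{kl\in E}(x_k-x_l)^2\le\frac{h^\top\V_ch}m\le2ndf .
\]
If $a$ and $b$ are both row indices or both column indices, they have at least $n-2$ common
neighbors, so $(n-2)d\le2f$. Otherwise there are at least $(n-1)(n-2)$ walks
$a\sim l\sim k\sim b$. Summing $d=(x_a-x_l)+(x_l-x_k)+(x_k-x_b)$ over them and using the
Cauchy--Schwarz inequality gives
\[
(n-1)(n-2)d\le2(n-1)f+\sqrt{2n^3df}.
\]
In both cases $d\le Cf/n$. The projection $\xi\mapsto\xi-\omega\omega^\top\xi/(2n)$ at most doubles
the maximum norm, so the first two assertions follow.

Let $c^{(k)}$ be the $k$th column of $\V_c$ with its diagonal entry set to zero. The $k$th
coordinate of $\V_c\V_c^+\xi=\xi-\omega\omega^\top\xi/(2n)$ gives the last assertion, with
$y^{(k)}=-\omega_k\omega/(2n)-\V_c^+c^{(k)}$.
\end{proof}

\begin{lemma}\label{lem:nonlin}
Equation \eqref{eq:moment} has at most one solution in $\Theta^+$. Let $\theta\in\Theta$ and
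$\xi=\tilde g-Dp$. If $\|\xi\|_\infty/(nm)$ is below a suitable absolute constant, a solution exists
and satisfies
\[
\|\hat\theta-\theta\|_\infty\le\frac{C\|\xi\|_\infty}{nm},\qquad
\big|V_k(\hat\theta_k-\theta_k)-\xi_k-\langle y^{(k)},\xi\rangle\big|
\le\frac{CM\eta_1\|\xi\|_\infty^2}{nm^3},
\]
where $y^{(k)}$ is the vector of Lemma \ref{lem:lin} for $c=v$.
\end{lemma}

\begin{proof}
For $\theta,\theta+h\in\Theta^+$ we have
$D\mu(D^\top(\theta+h))-D\mu(D^\top\theta)=\V_{c(h)}h$, where
$c(h)=\int_0^1\mu'(D^\top(\theta+xh))\,dx$. Uniqueness follows from Lemma \ref{lem:lin}. By the same
lemma, the continuous map $h\mapsto\V_{c(h)}^+\xi$ sends
$\{h:\omega^\top h=0,\ \|h\|_\infty\le1/2\}$ into itself. Brouwer's theorem gives a fixed point $h$.
Then $\theta+h$ solves \eqref{eq:moment}, and the first bound holds. Moreover,
\[
h-\V_v^+\xi=-\V_v^+(\V_{c(h)}-\V_v)h,\qquad
\|(\V_{c(h)}-\V_v)h\|_\infty\le2n\eta_1\|h\|_\infty^2 .
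\]
The second bound follows from Lemma \ref{lem:lin} and $V_k\le nM$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:laplace}.}
Condition \eqref{eq:link} gives $m\le\rho$, so $r_n\to0$ implies $\log n=o(n\rho)$. We have
$\xi=DN+\zeta$, $\P(|\zeta_k|\ge x)\le2e^{-\epsilon x/2}$ and
$\operatorname{Var}\zeta_k\le8/\epsilon^2$. Bernstein's inequality and a union bound give
$\|\xi\|_\infty\le Cnmr_n$ with probability tending to one. Also
\[
\E\langle y^{(k)},\xi\rangle^2\le\|y^{(k)}\|_\infty^2(4n^2\rho+16n/\epsilon^2).
\]
Lemma \ref{lem:nonlin} now gives the rate and the expansion. The normal limit follows from
Lindeberg's theorem, since two degrees share at most one edge. \qed

\subsection{Proof of Theorem \ref{thm:logistic}}

\noindent\textbf{Proof of Lemma \ref{lem:private}.}
If $q_k$ is uniform for all column indices, or for all row indices, then $\tau(q)=0$ and
$q\in\mathcal U$. On the other side, take $q_k$ to be the point mass at $0$ or $K$ according to the
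sign of $z_k$. This gives
\begin{equation}\label{eq:coercive}
H(A,z)\ge\|z\|_1/2-4n\log2\qquad\text{for all }A\in\R^E .
\end{equation}
Thus $F$ is finite. Since $\bar F\ge F$, the release is well defined.

Fix the pilot and a point $s\in\R^{2n}$. The function $A\mapsto\Psi(q;A,\epsilon_0(s-DA))$ is affine.
By the definition of $T$, the coefficient of $a_{ij}$ is
\[
-\epsilon_0\Big\{(1+1/K)\sum_{a,b}q_i(a)q_{n+j}(b)\sgn(a+b-K)-(\Pi^\top\tau(q))_{ij}\Big\}.
\]
For $q\in\mathcal U$ its absolute value is at most $\epsilon_0(1+2/K)$. Hence
$H(A,\epsilon_0(s-DA))$ changes by at most this amount when one edge changes. The function $\bar F$
changes by at most $2\epsilon_0/K$. Both $\log\mathrm{acc}$ and $\log(1-\mathrm{acc})$ change by at
most $\epsilon_0/K$. The density of a successful output at $s$ is
\[
\epsilon_0^{2n}\,\mathrm{acc}(A)\exp\{-H(A,\epsilon_0(s-DA))-\bar F(A)\},
\]
so its logarithm changes by at most $\epsilon_0(1+5/K)$. By integration, so does the logarithm of
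the success probability.

It remains to treat failure. If neither of two neighboring graphs lies in $\mathcal B$, both failure
probabilities are given by $1-\mathrm{acc}$. Otherwise both success probabilities are at most $1/2$,
and we use $|\log(1-x)-\log(1-x')|\le|\log x-\log x'|$ for $x,x'\in(0,1/2]$. Adding the budget of
the pilot gives $\epsilon_0(1+6/K)=\epsilon$. \qed

\medskip\noindent\textbf{Conventions.}
Assume \eqref{eq:C} from now on. Fix $K$ and numbers $C_1\ge10$ and $\Gamma\ge1$. Write
$x\lesssim y$ if $x\le C'\chi^cy$, where $c$ is absolute and $C'$ depends only on $K,C_1,\Gamma$.
Only finitely many exponents $c$ occur in the paper. We take $c_0$ so large that every quantity
bounded below by zero and shown to be $\lesssim\delta_n^{1/2}$ tends to zero. All statements are for
large $n$, uniformly in $\theta\in\Theta$.

By \eqref{eq:link}, $3\le|J^+|\le\chi$. Products of the two terms of $\delta_n$ give
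\begin{equation}\label{eq:small}
\epsilon(\log n)^3\le\delta_n^3,\qquad(\log n)^5/(n\rho)\le\delta_n^4 .
\end{equation}
In particular, the quantities below that are $\lesssim1$ are at most $n^{1/8}$. Put
$\gamma=n^{-C_1\chi^2}$. Then $\gamma\le n^{-9C_1}$ and $\log(1/\gamma)\lesssim\log n$.

Since $\tilde\theta\in\Theta^+$, Lemma \ref{lem:lin} gives, for every value of the pilot,
\begin{equation}\label{eq:Pi}
\|\Pi y\|_\infty\le\frac{CM}{nm}\|Dy\|_\infty,\qquad
\|\Pi^\top y\|_\infty\le\frac C{nm}\|D(\tilde v\circ y)\|_\infty .
\end{equation}
By duality, $\Pi$ and $\Pi^\top$ have norm at most $C\chi^2$ on both $\ell_\infty$ and $\ell_1$.

\medskip\noindent\textbf{The unconstrained distribution.}
We first analyze the noise without the constraint $q\in\mathcal U$. Let
$H^0(A,z)=\max_{q\in\mathcal S}\Psi(q;A,z)\ge H(A,z)$, and let $q(A,z)$ be a measurable maximizer.
Let $\nu^0_A$ have density proportional to $e^{-H^0(A,z)}$. Since $\|\tau\|_\infty\le2$, we have
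$|H^0(A,z)-H^0(A',z)|\le2\epsilon\|R(A)-R(A')\|_1$. Therefore
\begin{equation}\label{eq:crude}
d\nu^0_{A'}/d\nu^0_A\le\exp(C\chi^2\epsilon\|A-A'\|_1).
\end{equation}
The divergence has infinite slope at the boundary of the simplex, so every maximizer is an interior
critical point. Thus $q=q(A,z)$ satisfies
\[
q_k(a)\propto\binom Ka\exp\Big\{az_k+\frac K2\lambda_k(a)\Big\},\qquad
\lambda_k=-\epsilon_0\sum_{l\sim k}R(A)_{kl}\,Tq_l .
\]
Let $\mathsf b(x)$ be the Binomial$(K,1/(1+e^{-x}))$ probability vector. The mixture
$\E\,\mathsf b(\Lambda)$ is uniform on $\{0,\dots,K\}$, and the rows of $T$ sum to zero. Hence
\begin{equation}\label{eq:binom}
\|q_k-\mathsf b(z_k)\|_2\lesssim\|\lambda_k\|_2,\qquad
t^\top\mathsf b(x)=\tanh(x/2),\qquad\E\,T\mathsf b(\Lambda)=0 .
\end{equation}

Suppose that $\epsilon\|R(A)\|_{\op}\lesssim\delta_n$. The Hessian in $q$ of the last term of $\Psi$
has norm at most $\epsilon_0\|R(A)\|_{\op}\|T\|_{\op}\le1/K$, while the Hessian of $\mathrm{KL}$ is at
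least the identity. So $\Psi(\cdot;A,z)$ is $(1/K)$-strongly concave. Its maximizer is unique, and
$\partial H^0/\partial z_k=t^\top q_k$. Take any $(A',z')$ and put $q'=q(A',z')$. As both $q$ and
$q'$ are critical points, strong concavity gives
$\|q-q'\|_2\le K\|\nabla_q\Psi(q';A,z)-\nabla_q\Psi(q';A',z')\|_2$. Therefore
\begin{equation}\label{eq:stable}
\|q(A,z)-q(A',z')\|_2\lesssim\|z-z'\|_2+\epsilon\|A-A'\|_1 ,
\end{equation}
with no assumption on $A'$.

For $j\in\{3,5\}$, call a graph $A$ \emph{$j$-regular}, given the pilot, if
\[
\epsilon\|R(A)\|_{\op}\le\bar\delta_j\qquad\text{and}\qquad
\nu^0_A\Big(\max_k\|\lambda_k\|_2>\bar\delta_j\Big)\le\gamma^j .
\]
Here $\bar\delta_5,\bar\delta_3\lesssim\delta_n$ are deterministic numbers, supplied by
Lemmas \ref{lem:typical} and \ref{lem:near}. We shall show that regular graphs produce nearly
logistic noise, that all graphs close to a typical graph are regular, and that regular graphs lie
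outside $\mathcal B$. Our tail bounds come from approximate Stein identities, an idea developed by
\citet{Cha}. We use it in the following form.

\begin{lemma}\label{lem:tail}
Let $S$ be a bounded random variable, and let $a,B,\varsigma\ge0$ and $\sigma>0$. Suppose that
\[
\E\{S\psi(S)\}\le a\,\E\psi(S)+\frac{\sigma^2}w\P(S>x-B)+\sigma\varsigma
\]
for all $x,w>0$ and all smooth $\psi$ with $\psi=0$ on $(-\infty,x]$, $\psi=1$ on $[x+w,\infty)$ and
$0\le\psi'\le2/w$. Then for every integer $L\ge1$,
\[
\P(S>a+3\sigma\sqrt L+BL)\le2^{-L}+2\varsigma .
\]
\end{lemma}

\begin{proof}
Take $x\ge a+\sigma\sqrt L$ and $w=2\sigma/\sqrt L$. Since
$\E\{(S-a)\psi(S)\}\ge\sigma\sqrt L\,\P(S>x+w)$, we get
$\P(S>x+w)\le\frac12\P(S>x-B)+\varsigma$. Iterate this inequality $L$ times.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $A$ be $j$-regular, $z\sim\nu^0_A$ and $q=q(A,z)$.

(i) Any fixed number of distinct coordinates of $z$ converge in distribution to independent copies
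of $\Lambda$, uniformly in the indices, in $A$ and in the pilot.

(ii) Let $y\in\R^{2n}$, and let $h$ be $1$-Lipschitz with $|h|\le1$ and $\E h(\Lambda)=0$. Outside an
event of probability $\lesssim\sqrt n\,\gamma^j$,
\[
\Big|\sum_ky_kh(z_k)\Big|+\Big\|\sum_ky_kTq_k\Big\|_2
\lesssim\delta_n\|y\|_1+\sqrt{\log n}\,\|y\|_2 .
\]
\end{lemma}

\begin{proof}
For bounded Lipschitz $\phi$, integration by parts gives
$\E\{t^\top q_k\,\phi(z)\}=\E\,\partial_k\phi(z)$. By \eqref{eq:binom},
$|t^\top q_k-\tanh(z_k/2)|\lesssim\delta_n$ outside an event of probability $\gamma^j$.

Let $f$ be the logistic density, let $h$ be as in (ii), and put
$h^*(x)=f(x)^{-1}\int_x^\infty hf$. Then $|h^*|\le2$, because $\int hf=0$ and
$\min\{\P(\Lambda\le x),\P(\Lambda>x)\}\le2f(x)$. Also $h(x)=\tanh(x/2)h^*(x)-(h^*)'(x)$.
Applying the integration by parts formula to $h^*(z_k)\phi(z)$ gives
\begin{equation}\label{eq:stein}
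\big|\E\{h(z_k)\phi(z)\}-\E\{h^*(z_k)\partial_k\phi(z)\}\big|
\le\delta'\,\E|\phi(z)|+4\gamma^j\sup|\phi|
\end{equation}
for some $\delta'\lesssim\delta_n$. If $\phi$ does not depend on $z_k$, the second expectation
vanishes. Removing one factor at a time from a product of bounded Lipschitz functions of distinct
coordinates proves (i).

Let $S=\sum_ky_kh(z_k)$. Apply \eqref{eq:stein} with $\phi=\psi(S)$, multiply by $y_k$ and sum over
$k$. This verifies the hypothesis of Lemma \ref{lem:tail} with $a=\delta'\|y\|_1$,
$\sigma=2\|y\|_2$, $B=0$ and $\varsigma=C\sqrt n\gamma^j$. The same holds for $-S$. Taking
$L=\lceil j\log_2(1/\gamma)\rceil$ bounds $|S|$ as claimed. For the second sum, replace $q_k$ by
$\mathsf b(z_k)$ using \eqref{eq:binom}, and apply the bound on $|S|$ to a constant multiple of each
coordinate of $T\mathsf b$.
\end{proof}

The next proof uses the principle that a private output is only weakly correlated with independent
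data \citep{DFH}. The crude privacy bound \eqref{eq:crude} is enough for this purpose.

\begin{lemma}\label{lem:typical}
There is $\bar\delta_5\lesssim\delta_n$ such that, with probability at least $1-2\gamma$, the graph
$A$ is $5$-regular and
\begin{equation}\label{eq:event}
\|N\|_{\op}+\|DN\|_\infty\lesssim\sqrt{n\rho\log n},\qquad
\|\tilde g^0-g\|_\infty\lesssim\epsilon^{-1}\log n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event \eqref{eq:event}. By (P4), Bernstein's inequality, the Laplace tail and
\eqref{eq:small}, its constants can be chosen so that $\P(\mathcal E^c)\le\gamma^7$. On $\mathcal E$,
Lemma \ref{lem:nonlin} gives $\|\tilde\theta-\theta\|_\infty\lesssim\log n/(n\rho\epsilon)$. Write
$p-\tilde p=\tilde v\circ D^\top(\theta-\tilde\theta)+y$, where
$\|y\|_\infty\le2\eta_1\|\tilde\theta-\theta\|_\infty^2$. The map $\Id-\Pi$ annihilates the first
term, so $R(A)-N=-\Pi N+(\Id-\Pi)y$. By \eqref{eq:Pi}, on $\mathcal E$,
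\begin{equation}\label{eq:resid}
n\epsilon\|R(A)-N\|_\infty\lesssim\delta_n,\qquad\text{and hence}\qquad
\epsilon\|R(A)\|_{\op}\lesssim\delta_n .
\end{equation}

Consider the joint law in which $A$ follows the model, the pilot is drawn as in Step 1, and
$z\sim\nu^0_A$. Fix an edge $e$. Let $p_e'$ be the conditional probability that $a_e=1$ given the
other edges, the pilot and $z$. By Bayes' formula, the privacy of the pilot and \eqref{eq:crude},
$|p_e'-p_e|\lesssim\epsilon p_e$. Let $G$ be any function of $(A,\tilde g^0,z)$ with values in
$[0,1]$, and let $G^e$ be its value after flipping $a_e$ alone. The conditional mean of $N_eG$ is
$p_e'-p_e$ times the conditional mean of $G$, plus a conditional covariance of absolute value
$p_e'(1-p_e')|G-G^e|$. Thus
\begin{equation}\label{eq:flip}
|\E(N_eG)|\lesssim\rho\,\big(\epsilon\,\E G+\E|G-G^e|\big).
\end{equation}

Fix an index $k$ and a level $b\in\{0,\dots,K\}$. Put $S=\sum_{l\sim k}N_{kl}\,q_l(b)$, with
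$q=q(A,z)$. On $\mathcal E$, \eqref{eq:stable} gives $\|q-q^e\|_2\lesssim\epsilon$, and so
\[
|S-S^e|\le1+\|N\|_{\op}\|q-q^e\|_2\le2 .
\]
Take $\psi$ as in Lemma \ref{lem:tail}, $e=kl$ and $G=q_l(b)\psi(S)$. On $\mathcal E$ we have
$|G-G^e|\lesssim\epsilon\psi(S)+w^{-1}1\{S>x-2\}$. Summing \eqref{eq:flip} over $l\sim k$ gives
\[
\E\{S\psi(S)\}\lesssim n\rho\big\{\epsilon\,\E\psi(S)+w^{-1}\P(S>x-2)+\gamma^7\big\}.
\]
The same argument applies to $-S$. By Lemma \ref{lem:tail} with $B=2$ and
$L=\lceil7\log_2(1/\gamma)\rceil$, outside an event of probability $\lesssim\sqrt n\gamma^7$,
\[
\epsilon|S|\lesssim n\rho\epsilon^2+\epsilon\sqrt{n\rho\log n}+\epsilon\log n\lesssim\delta_n .
\]
A union bound over $k$ and $b$, together with \eqref{eq:resid}, gives
$\max_k\|\lambda_k\|_2\lesssim\delta_n$ outside an event of joint probability $\gamma^6$. By Markov's
inequality, the conditional probability of that event given $A$ and the pilot exceeds $\gamma^5$
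with probability at most $\gamma$.
\end{proof}

\begin{lemma}\label{lem:near}
There is $\bar\delta_3\lesssim\delta_n$ with the following property. If $A$ is $5$-regular, then every
graph $A'$ with $\|A'-A\|_1\le\Gamma/\epsilon$ is $3$-regular for the same pilot.
\end{lemma}

\begin{proof}
Put $W=R(A')-R(A)=(\Id-\Pi)(A'-A)$. Then $\|W\|_1\lesssim1/\epsilon$ and $\|W\|_\infty\lesssim1$,
so $\|W\|_2\lesssim\epsilon^{-1/2}$. By \eqref{eq:small},
$\epsilon\|R(A')\|_{\op}\lesssim\delta_n+\sqrt\epsilon\lesssim\delta_n$.

Let primes denote quantities at $(A',z)$. Then
\[
\lambda_k'-\lambda_k=-\epsilon_0\sum_{l\sim k}W_{kl}\,Tq_l
-\epsilon_0\sum_{l\sim k}R(A')_{kl}\,T(q_l'-q_l).
\]
By \eqref{eq:stable}, $\|q'-q\|_2\lesssim1$. The second term therefore has norm
$\lesssim\epsilon\|R(A')\|_{\op}\lesssim\delta_n$. By Lemma \ref{lem:stein}(ii), the first term has
norm $\lesssim\delta_n+\sqrt{\epsilon\log n}\lesssim\delta_n$ outside a set of $\nu^0_A$-measure
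$\lesssim\sqrt n\gamma^5$. Hence $\max_k\|\lambda_k'\|_2\lesssim\delta_n$ outside a set of
$\nu^0_A$-measure $\gamma^4$. Finally, \eqref{eq:crude} gives
$d\nu^0_{A'}/d\nu^0_A\le e^{C\Gamma\chi^2}\le1/\gamma$.
\end{proof}

\begin{lemma}\label{lem:good}
If $A$ is $3$-regular, then $\nu_A$ and $\nu^0_A$ are within total variation distance $\gamma$, and
$A\notin\mathcal B$.
\end{lemma}

\begin{proof}
Let $Y(z)=\|\Pi^\top\tau(q(A,z))\|_\infty$. By \eqref{eq:stable}, its Lipschitz constant is
$\lesssim1$. Partition $\R^{2n}$ into
\[
\Omega_1=\{Y\le1/(2K)\},\qquad\Omega_2=\{1/(2K)<Y\le1/K\},\qquad\Omega_3=\{Y>1/K\}.
\]
By \eqref{eq:Pi}, $Y\le C(nm)^{-1}\max_k\|\sum_{l\sim k}\tilde v_{kl}Tq_l\|_2$.
Lemma \ref{lem:stein}(ii) shows that $Y\lesssim\delta_n$ outside a set of $\nu^0_A$-measure
$\gamma^2$. Hence $\nu^0_A(\Omega_1)\ge1-\gamma^2$. On $\Omega_1\cup\Omega_2$ the unconstrained
maximizer lies in $\mathcal U$, so $H=H^0$ there. It follows that
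$\nu_A(\Omega_2)\le2\gamma^2\nu_A(\Omega_1)$.

We must still exclude a large mass of $\nu_A$ on $\Omega_3$. The function $H$ is a maximum of affine
functions of $(A,z)$, so it is jointly convex and $\nu_A$ is log-concave. Regularity gives
$H(A,z)\le\|z\|_1+n$. With \eqref{eq:coercive}, this gives $\E_{\nu_A}e^{\|z\|_1/4}\le e^{Cn}$, and
hence $\E_{\nu_A}\|z\|_2^2\le Cn^2$. Apply (P2) to $\phi=\min\{1,(2KY-1)_+\}$, whose gradient vanishes
almost everywhere outside $\Omega_2$. We obtain
\[
\nu_A(\Omega_1)\nu_A(\Omega_3)\le\operatorname{Var}_{\nu_A}\phi
\lesssim n^2\nu_A(\Omega_2)\le2n^2\gamma^2\nu_A(\Omega_1).
\]
Thus $\nu_A(\Omega_3)\le\gamma$. The two distributions have the same conditional law outside
$\Omega_3$, which proves the first assertion.

Let $q^*(z)$ be a measurable maximizer of $\Psi(\cdot;A,z)$ over $\mathcal U$. It equals $q(A,z)$
outside $\Omega_3$. By the first assertion, \eqref{eq:binom} and Lemma \ref{lem:stein}(i),
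\[
\E_{\nu_A}\tau_{ij}(q^*)=\E_{\nu^0_A}\big\{\mathsf b(z_i)^\top T\,\mathsf b(z_{n+j})\big\}+o(1)=o(1),
\]
uniformly in $(i,j)$. Put $\Xi(z)=(\Id-\Pi)^\top\tau(q^*(z))$. Since $q^*\in\mathcal U$, we get
$\|\E_{\nu_A}\Xi\|_\infty\le2/K$.

Let $A'$ be any graph, $y=A'-A$ and $0<x\le1$. Evaluating $\Psi$ at $q^*(z)$ gives
$H(A+xy,z)\ge H(A,z)-x\epsilon_0\langle\Xi(z),y\rangle$. By (P1), $F$ is concave on $\R^E$. Therefore
\[
F(A')-F(A)\le\frac{F(A+xy)-F(A)}x\le\frac1x\log\E_{\nu_A}e^{x\epsilon_0\langle\Xi,y\rangle}.
\]
Letting $x\downarrow0$ gives $F(A')-F(A)\le(2\epsilon_0/K)\|A'-A\|_1$. Hence $\bar F(A)=F(A)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:logistic}.}
Keep $K$ fixed. Given a moment order $r\ge1$, take $C_1\ge r$. Let $\mathcal E'$ be the event of
Lemma \ref{lem:typical}. On $\mathcal E'$, Lemmas \ref{lem:near} and \ref{lem:good} give
$\mathrm{dist}(A,\mathcal B)>\Gamma/\epsilon$. The conditional probability of failure is then
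$1-\mathrm{acc}(A)\le\exp\{1-\Gamma/(K+6)\}$. The release does not depend on $\Gamma$, which is
arbitrary. So the probability of failure tends to zero.

Fix $A$ and the pilot in $\mathcal E'$, and let $z\sim\nu_A$. By Lemmas \ref{lem:stein}(i) and
\ref{lem:good}, any fixed number of distinct coordinates of $z$ are asymptotically independent and
logistic. In particular $\nu_A(|z_k|\le3)\ge3/4$, and (P3) gives
\begin{equation}\label{eq:exptail}
\nu_A(|z_k|>x)\le Ce^{-x/6}\qquad(x\ge0).
\end{equation}
On success, $\xi=DN+z/\epsilon_0$ and $\epsilon_0\ge\epsilon/7$. Part (i), with an absolute constant,
follows from \eqref{eq:exptail}, Bernstein's inequality and Lemma \ref{lem:nonlin}.

We claim that $\langle y^{(k)},z\rangle\to0$ in $L^r(\nu_A)$. Recall that
$\|y^{(k)}\|_1\lesssim1$ and $\|y^{(k)}\|_2\lesssim n^{-1/2}$. Let $h(x)$ be $\delta_n^{1/2}x$
truncated to $[-1,1]$. Then $|z_l-\delta_n^{-1/2}h(z_l)|\le\delta_n^{1/2}z_l^2$. By
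\eqref{eq:exptail}, these differences contribute $\lesssim\delta_n^{1/2}$ in $L^r$. By
Lemmas \ref{lem:stein}(ii) and \ref{lem:good},
$\delta_n^{-1/2}|\sum_ly^{(k)}_lh(z_l)|\lesssim\delta_n^{1/2}$ outside a set of measure $2\gamma$.
This quantity never exceeds $n$, so the claim follows.

Put $X=\epsilon(\tilde g-g)$. By \eqref{eq:event} and \eqref{eq:exptail}, outside an event of
probability $3\gamma$ both $\mathcal E'$ and $\|X\|_\infty\lesssim\log n$ hold.
Lemma \ref{lem:nonlin} then gives
\begin{equation}\label{eq:final}
\big|\epsilon V_k(\hat\theta_k-\theta_k)-X_k-\langle y^{(k)},X\rangle\big|\lesssim\delta_n .
\end{equation}
Any two indices are joined by a path with at most three edges, so $\Theta^+$ has diameter at most
$3|J^+|$ in the maximum norm. Thus $\epsilon V_k|\hat\theta_k-\theta_k|\le n^2$ always, and the
exceptional event contributes $o(1)$ to the $r$th moment.

The vector $X^0=\epsilon(\tilde g^0-g)$ has independent centered coordinates with bounded moments of
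every order. Hence $X^0_k+\langle y^{(k)},X^0\rangle$ also has bounded moments of every order. By the
Cauchy--Schwarz inequality, failure contributes $o(1)$ as well. On success, $X=(1+6/K)z$. So
\eqref{eq:exptail}, \eqref{eq:final} and the claim prove (ii) with the limit $(1+6/K)\Lambda$.

For each fixed $K$, these conclusions hold uniformly in $\theta$ and the indices. Choose increasing
integers $n_K$ such that, for $n\ge n_K$, the following are at most $1/K$: the exceptional
probability in (i), the bounded Lipschitz distance from the limit law for up to $K$ coordinates, and
the errors in the first $K$ marginal moments. Taking $K_n=\max\{K:n_K\le n\}$ proves (i) and (ii).

For the Laplace release, \eqref{eq:final} holds in the same way with $X=\epsilon\zeta$. By
independence, $\langle y^{(k)},X\rangle\to0$ in every $L^r$. Finally, $\epsilon\zeta_k$ converges,
with all moments, to the law with density $e^{-|x|/2}/4$. \qed

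\subsection{Proof of Theorem \ref{thm:lower}}

We integrate by parts against a prior, as in the van Trees inequality \citep{GL} and the score
attack of \citet{CWZ}. The sharp constant comes from taking the test functions to be functions of
the smoothed ranks of the estimation errors.

The loss $\ell$ is an increasing limit of even convex Lipschitz functions. We may therefore assume
that it is $1$-Lipschitz and nonconstant, with $\ell(0)=0$. We may also truncate $\bar\theta_k$ to
$[\theta^0_k-2\delta_n^{1/2},\theta^0_k+2\delta_n^{1/2}]$, since this preserves privacy and does not
increase the loss. Fix a small $s>0$.

\medskip\noindent\emph{Step 1: an inequality for quantiles.}
Put $\iota(u)=u(1-u)$ and $B(u)=\int_u^1\ell'(\logit x)\,dx$. Then
$0\le B(u)=B(1-u)\le\min(u,1-u)$. Choose a continuous function $B_0$ with $0\le B_0\le B$, symmetric
about $1/2$ and compactly supported in $(0,1)$, such that $\int_0^1(B-B_0)/\iota\le s$. Let
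$\varphi(u)=\int_{1/2}^uB_0/\iota^2$. This function is nondecreasing, has a bounded continuous
derivative, and satisfies $\varphi(1-u)=-\varphi(u)$. Consequently
\begin{equation}\label{eq:gini}
\int_0^1\!\!\int_0^1|\varphi(u)+\varphi(u')|\,du\,du'
=\int_0^1\!\!\int_0^1|\varphi(u)-\varphi(u')|\,du\,du'=2\int_0^1\varphi'\iota .
\end{equation}
Let $f$ be a finite mixture of normal densities, with quantile function $Q_f$. Put
$\iota_f(u)=f(Q_f(u))=1/Q_f'(u)$. Convexity of $\ell$ and integration by parts give
\[
\int\ell f-\E\ell(\Lambda)\ge\int_0^1\ell'(\logit u)\{Q_f(u)-\logit u\}\,du
=\int_0^1B\Big(\frac1{\iota_f}-\frac1\iota\Big).
\]
The boundary terms vanish because $B(u)\le\min(u,1-u)$. Using $B\ge B_0$ and
$1/\iota_f-1/\iota\ge(\iota-\iota_f)/\iota^2$, we obtain
\begin{equation}\label{eq:dual}
\int\ell f\ge\E\ell(\Lambda)-s+\int_0^1\varphi'\,(\iota-\iota_f).
\end{equation}

\medskip\noindent\emph{Step 2: the prior and the groups.}
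Put $\varrho=\delta_n^{-1/2}/(n\rho\epsilon)\le\delta_n^{1/2}$. Let the variables
$(\vartheta_k-\theta^0_k)/\varrho$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The
derivative of the density of $\vartheta_k$ has $L^1$ norm $2/\varrho$. The parameter
$\theta=\vartheta-\omega\omega^\top\vartheta/(2n)$ lies in $\mathcal N$ and gives the same edge
probabilities as $\vartheta$. Moreover, by \eqref{eq:small},
\begin{equation}\label{eq:center}
\epsilon nM\,\E|\theta_k-\vartheta_k|\le\epsilon M\varrho\sqrt n
\lesssim(n\delta_n)^{-1/2}\le\delta_n .
\end{equation}
From here on, $\E$ includes the average over the prior.

The coordinates of $\alpha^0$, and those of $\beta^0$, range over an interval of length at most
$|J|\le\chi$. Cut these two intervals into pieces of length $n^{-1/2}$. This partitions the row
indices and the column indices into $\lesssim\sqrt n$ nonempty groups. For a row group $G$ and a
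column group $G'$, let $\bar v_{GG'}=\bar v_{G'G}$ be the value of $v_e$ at $\theta^0$ for one edge
between them, or $m$ if there is no such edge. Put $\bar V_G=\sum_{G'}|G'|\bar v_{GG'}$, where the sum
is over the groups on the side opposite to $G$. By \eqref{eq:link} and \eqref{eq:C}, uniformly on the
support of the prior,
\begin{equation}\label{eq:groups}
v_{kl}=\{1+o(1)\}\bar v_{GG'},\qquad V_k=\{1+o(1)\}\bar V_G\qquad(k\in G,\ l\in G',\ k\sim l).
\end{equation}
Let $W=\sum|G||G'|\bar v_{GG'}\ge n^2m$, where the sum is over pairs of a row group and a column
group. The weights $w_G=|G|\bar V_G/(2W)$ sum to one over all groups.

\medskip\noindent\emph{Step 3: the test functions.}
For $k\in G$, put $X_k=\epsilon\bar V_G(\bar\theta_k-\vartheta_k)$. Let $\mathsf k$ be the
$N(0,s^2)$ density, and let $f_G(x)=|G|^{-1}\sum_{k\in G}\mathsf k(x-X_k)$, with distribution
function $F_G$. Write $\iota_G=\iota_{f_G}$ and define
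\[
\phi_k=\int\varphi\big(F_G(X_k+x)\big)\,\mathsf k(x)\,dx\qquad(k\in G).
\]
The derivative of $F_G(X_k+x)$ in $X_k$ is $f_G(X_k+x)-\mathsf k(x)/|G|$. Hence
\begin{equation}\label{eq:div}
\sum_{k\in G}\frac{\partial\phi_k}{\partial X_k}
=|G|\int\varphi'(F_G)f_G^2+O(1)=|G|\int_0^1\varphi'\iota_G+O(1),
\end{equation}
where the $O(1)$ term is bounded in terms of $s$ and $\varphi$ only. Each $F_G$ maps the density
$f_G$ to the uniform law. So Jensen's inequality and \eqref{eq:gini} give
\begin{equation}\label{eq:pairs}
\sum_{k\in G}\sum_{l\in G'}|\phi_k+\phi_l|\le2|G||G'|\int_0^1\varphi'\iota .
\end{equation}

\medskip\noindent\emph{Step 4: the privacy constraint.}
Let $\mathcal Q_A$ be the law of $\bar\theta$ given $A$. Let $\partial_e\mathcal Q_A$ be its value
with $a_e=1$ minus its value with $a_e=0$. Differentiating the product Bernoulli law gives, for
$k\in G$,
\[
\frac\partial{\partial\vartheta_k}\E_\vartheta\phi_k
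=-\epsilon\bar V_G\,\E_\vartheta\frac{\partial\phi_k}{\partial X_k}
+\sum_{e\ni k}v_e\,\E_\vartheta\int\phi_k\,d(\partial_e\mathcal Q_A).
\]
By integration by parts, the prior mean of the left side has absolute value at most
$2\sup|\varphi|/\varrho$. Privacy gives
$|\int\phi\,d(\partial_e\mathcal Q_A)|\le(e^\epsilon-1)\int|\phi|\,d\mathcal Q_A$ for bounded $\phi$.
Sum over $k$, and combine the two terms belonging to each edge before applying this bound. The
result is
\[
\epsilon\sum_G\bar V_G\,\E\sum_{k\in G}\frac{\partial\phi_k}{\partial X_k}
\le(e^\epsilon-1)\,\E\sum_{kl\in E}v_{kl}|\phi_k+\phi_l|+\frac{4n\sup|\varphi|}\varrho .
\]
Divide by $2\epsilon W$ and use \eqref{eq:groups}, \eqref{eq:div} and \eqref{eq:pairs}. We have
$\epsilon\to0$, $\sum_G\bar V_G/W\lesssim n^{-1/2}$ and $n/(\varrho\epsilon W)\lesssim\delta_n^{1/2}$.
Therefore
\[
\sum_Gw_G\,\E\int_0^1\varphi'\iota_G\le\int_0^1\varphi'\iota+o(1).
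\]
Since $\int\ell f_G\le|G|^{-1}\sum_{k\in G}\ell(X_k)+s$, inequality \eqref{eq:dual} now gives
\[
\sum_G\frac{w_G}{|G|}\sum_{k\in G}\E\,\ell(X_k)\ge\E\ell(\Lambda)-2s-o(1).
\]
By \eqref{eq:groups}, $w_G/|G|=\{1+o(1)\}V_k/\sum_lV_l$ for $k\in G$. By \eqref{eq:center} and
\eqref{eq:groups}, $\epsilon V_k(\bar\theta_k-\theta_k)$ differs from $\{1+o(1)\}X_k$ by $o(1)$ in
$L^1$. The function $\ell$ is Lipschitz, and $|x|$ is at most a constant multiple of $1+\ell(x)$. So
these replacements change the left side by at most a factor $1+o(1)$ and an additive $o(1)$. The
supremum over $\mathcal N$ is at least the Bayes risk, and letting $s\downarrow0$ completes the
proof. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:mse}.}
On $\Theta$ we have $V_k\ge(n-1)m_0$, with equality for all $k$ at a constant vector $\theta$.
Theorem \ref{thm:logistic} thus gives the upper bound and the risk of the Laplace release. For the
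lower bound, choose $x_0\in J$ within $4\delta_n^{1/2}$ of a minimizer of $\mu'$ on $J$, and at
distance at least $4\delta_n^{1/2}$ from the endpoints of $J$. Let every coordinate of $\theta^0$ be
$x_0/2$. Then $\mathcal N\subset\Theta$, and $V_k=\{1+o(1)\}nm_0$ uniformly on $\mathcal N$. Apply
Theorem \ref{thm:lower} with $\ell(x)=x^2$. \qed

\subsection{Proof of Theorem \ref{thm:fisher}}

Let $\tilde\theta$ be the moment estimator from a Laplace release with budget $n^{-1/2}$, which is at
most $\epsilon/2$ for large $n$. By Theorem \ref{thm:laplace},
$\|\tilde\theta-\theta\|_\infty=O_p(n^{-1/2}\log n)$. Put $\kappa_e=v_e/\{p_e(1-p_e)\}$, and let
tildes denote values at $\tilde\theta$. The function $\mu'/\{\mu(1-\mu)\}$ is positive and Lipschitz
on $J^+$; let $\bar\kappa$ be its maximum there. Let $\zeta$ have independent continuous Laplace
coordinates of scale $4\bar\kappa/\epsilon$, and define
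\[
\check\theta=\tilde\theta+\tilde{\mathcal I}^+\big[D\{\tilde\kappa\circ(A-\tilde p)\}+\zeta\big],
\qquad\tilde{\mathcal I}=\V_{\tilde\kappa\circ\tilde v},\qquad\mathcal I=\V_{\kappa\circ v}.
\]
Given $\tilde\theta$, the weighted degrees have $\ell_1$ sensitivity at most $2\bar\kappa$. So the
second stage is $(\epsilon/2)$-EDP, and $\check\theta$ is $\epsilon$-EDP.

Write $p-\tilde p=\tilde v\circ D^\top(\theta-\tilde\theta)+y$, with
$\|y\|_\infty=O_p(n^{-1}\log^2n)$. With $\xi=D(\kappa\circ N)+\zeta$, we have
\[
\check\theta-\theta=\tilde{\mathcal I}^+\big[\xi+D\{(\tilde\kappa-\kappa)\circ N\}
+D(\tilde\kappa\circ y)\big].
\]
By Bayes' formula and the privacy of $\tilde\theta$, each $N_e$ has conditional mean $O(n^{-1/2})$
given $\tilde\theta$ and any set of other edges. The Azuma--Hoeffding inequality, applied
conditionally on $\tilde\theta$, gives
\[
\|D\{(\tilde\kappa-\kappa)\circ N\}\|_\infty
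=O_p\big(\sqrt{n\log n}\,\|\tilde\kappa-\kappa\|_\infty\big)=O_p(\log^2n).
\]
Also $\|D(\tilde\kappa\circ y)\|_\infty=O_p(\log^2n)$ and $\|\xi\|_\infty=O_p(\sqrt n\log n)$.

By Lemma \ref{lem:lin}, $\mathcal I^+$ and $\tilde{\mathcal I}^+$ have norm $O(1/n)$ on
$\ell_\infty$. Their difference equals
$\tilde{\mathcal I}^+(\mathcal I-\tilde{\mathcal I})\mathcal I^+$ up to sign, and so has norm
$O_p(n^{-3/2}\log n)$. Hence $\check\theta-\theta=\mathcal I^+\xi+O_p(n^{-1}\log^2n)$ in the maximum
norm. The last part of Lemma \ref{lem:lin} and a variance bound give
$I_k(\mathcal I^+\xi)_k=\xi_k+O_p(1)$. Since $\zeta_k=o_p(\sqrt n)$,
\[
I_k(\check\theta_k-\theta_k)=\sum_{e\ni k}\kappa_eN_e+o_p(\sqrt n).
\]
The sum has variance $I_k$, which is of order $n$, and two such sums share at most one term.
Lindeberg's theorem completes the proof. \qed

\end{document}
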